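\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Peer Neighborhood Mechanisms:\\ An Elementary Construction of Truthful Continuous Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peer Neighborhood mechanisms elicit real-valued data by rewarding reports that share a bin of a random partition. Richardson and Faltings use the Poincar\'e--Miranda theorem to argue that truthful reporting is compatible with continuous belief updates of arbitrarily small support. We give an elementary proof, which mixes $2^d$ reflections of one distribution and finds the weights by repeated pairwise averaging. The proof shows that the truthful report is the unique global optimum, where the earlier argument checks only first-order conditions. It needs less regularity of the prior than that argument, and we show by example that some regularity is necessary.
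\end{abstract}

\section{Introduction}
A Center that buys data from self-interested Agents often has no way to verify it. \emph{Peer prediction} addresses this by paying each Agent according to how its report compares with that of a Peer. The simplest comparison is an exact match, which is useless for continuous data. The \emph{Peer Neighborhood} mechanisms of \citet{rf24} instead draw a random partition and count two reports as matching when they lie in the same bin.

Whether an Agent then prefers the truth depends on how it updates its belief. The relevant requirement is called the \emph{Partition-Expected} (PE) condition. Adding a point mass at the observation satisfies it, but an Agent who allows for measurement error will want to spread that mass out. The main existence theorem of \citet[Theorem 4.15]{rf24} says that this is possible: for randomly shifted grids in any dimension, PE can be met by a continuous update kernel supported arbitrarily close to the observation.

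We give a simpler proof of this theorem. The original argument slides the base of a pyramid-shaped kernel until the gradient of the expected payment vanishes at the observation. This gives $d$ coupled nonlinear equations, which are solved by a topological theorem equivalent to Brouwer's. The payment, however, is linear in the kernel. We place one kernel in each orthant around the observation and vary only their weights, so the gradient can be cancelled one coordinate at a time. A single inequality then shows that any other report is improved by moving its largest coordinate error toward zero. Nothing beyond basic integration and compactness is used.

The statement needs one clarification. It is worded for any prior, but its proof takes place in a setting where the prior has a density and the posterior-to-prior ratio of every bin is defined. Without any such restriction the statement is false (Proposition~\ref{prop:fail}). Our Theorem~\ref{thm:main} covers every prior and observation of that setting, in every dimension, and also applies to priors without densities.

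\subsection{Related Work}
Payment for matching reports goes back to Output Agreement \citep{vad04}, and \citet{mrz05} based peer prediction on proper scoring rules. The Peer Truth Serum \citep{rfj16} divides the reward for a match by its prior probability. More recent work on real-valued signals treats binary reports \citep{fkm25} or Gaussian reports \citep{song26}.

The closest work is that of \citet{rf24}; see also the thesis of \citet{r24}. We know of no proof of their theorem other than the pyramid argument. The model and definitions below are theirs. So are three ideas that we reuse: the expected payment is an integral over bin centers, its gradient compares opposite faces of a bin, and a one-sided kernel fixes the sign of that comparison. We derive all that we need and invoke none of their results.

Our other ingredients are also familiar. The overlap formula for a shifted grid is a weighted form of the one behind random binning features \citep{rr07}. Its derivative resembles the first-order condition for a quantile \citep{kb78}. Lemma~\ref{lem:orthant} is folklore, and is a basic case of the theory of sign-central matrices \citep{ab94}. Our contribution is the choice of kernel, which makes the balancing problem linear and global optimality easy to check.

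\section{Model}
The Center wants samples from a \emph{true distribution} $\Phi$ on $\RR^d$. It publishes a \emph{prior} $\pi$, which the Agents share. An Agent observes a sample $o$, forms a \emph{posterior} $\pi_o$, and submits the report that maximizes its expected payment against a Peer report drawn from $\pi_o$.

\begin{definition}
An \emph{additive} update sets $\pi_o=(1-\alpha)\pi+\alpha K$ for some $\alpha\in(0,1)$ and some probability measure $K$, the \emph{update kernel}. The kernel is \emph{continuous} if its distribution function is continuous.
\end{definition}

Every kernel we construct has a density, and is therefore continuous.

\section{Peer Neighborhood Mechanisms}
\subsection{Partition Spaces}
A \emph{regular} partition space is a grid of congruent axis-parallel boxes, shifted uniformly at random. Rescaling the axes changes no bin probabilities, so we take the boxes to be unit cubes. We write $|x|=\max_i|x_i|$ and
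\[
B=[-\tfrac12,\tfrac12)^d,\qquad C=[-\tfrac12,\tfrac12]^d,\qquad p(z)=\pi(z+B),\qquad w(z)=1/p(z)\ge1.
\]
The bins are the sets $\theta+n+B$ for $n\in\mathbb Z^d$, where $\theta$ is uniform on $[0,1)^d$. Let $\beta_\theta(x)$ be the bin containing $x$. Like Richardson and Faltings, we assume that the space is \emph{bin-supported}: for each $x$, almost surely $\pi(\beta_\theta(x))>0$. Equivalently, $p>0$ almost everywhere.

\subsection{Incentive-Compatibility}
\begin{definition}
Fix $c>0$. For a report $x$ and a Peer report $y$, the \emph{Peer Truth Neighborhood Extension} (PTNE) pays
\[
c\,\EX_\theta\!\left[\frac{\one\{y\in\beta_\theta(x)\}}{\pi(\beta_\theta(x))}\right].
\]
We omit an optional term depending only on $y$, which does not affect incentives.
\end{definition}

\begin{definition}
An update satisfies the \emph{Partition-Expected} (PE) condition for the PTNE if
\[
\EX_\theta\!\left[\frac{\pi_o(\beta_\theta(o))}{\pi(\beta_\theta(o))}\right]>
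\EX_\theta\!\left[\frac{\pi_o(\beta_\theta(x))}{\pi(\beta_\theta(x))}\right]
\qquad\text{for all }x\ne o.
\]
\end{definition}

This says precisely that the truthful report is the unique best response. For additive updates it takes a convenient form.

\begin{proposition}\label{prop:payment}
Let $Y$ have law $K$, and define
\[
G(x,y)=\int_{(x+C)\cap(y+C)}w(z)\,dz,\qquad U(x)=\EX\,G(x,Y).
\]
The expected payment for the report $x$ is $c(1-\alpha)+c\alpha U(x)$. The update satisfies PE if and only if $U(o)>U(x)$ for all $x\neq o$.
\end{proposition}

Appendix~\ref{app:payment} gives the calculation. In particular, PE is a property of the kernel and does not depend on $\alpha$.

\section{Analysis of Update Processes}
We first state what is required of the prior and show why a requirement is needed. We then construct the kernel, and finally apply the construction to a sequence of observations.

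\subsection{Conditions on the Prior}
\begin{definition}
An observation $o$ is \emph{admissible} for $\pi$ if
\begin{enumerate}
\item[(A1)] $w$ is bounded on a neighborhood of $o+C$, and
\item[(A2)] the hyperplanes $\{y:y_i=o_i+k\}$, for $1\le i\le d$ and $k\in\{-1,0,1\}$, have prior mass zero.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:admissible}
\leavevmode
\begin{enumerate}
\item[(a)] If $\pi$ has a density and every bin has positive mass, then every $o$ is admissible.
\item[(b)] If $\pi$ has a density, then $\pi$-almost every $o$ is admissible.
\item[(c)] If $\pi$ is any prior with full support, then every $o$ outside a countable union of hyperplanes is admissible.
\end{enumerate}
\end{proposition}

We verify this in Appendix~\ref{app:admissible}. Case (a) is the setting of \citet[Section 4.3]{rf24}, who assume a density and work with $\pi_o(z+B)/\pi(z+B)$ as a continuous function of $z$. Cases (b) and (c) go beyond it.

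\subsection{Failing PE}
The next examples show that neither admissibility condition can be omitted, and that even for an admissible observation the shape of the kernel matters.

\begin{proposition}\label{prop:fail}
Let $d=1$ and $o=0$, and consider kernels supported in $[-\frac14,\frac14]$. There are bin-supported priors for which, respectively:
\begin{enumerate}
\item[(a)] (A2) holds, but no kernel satisfies PE;
\item[(b)] (A1) holds, but no continuous kernel satisfies PE;
\item[(c)] the prior has a positive density, but no kernel with a bounded density satisfies PE.
\end{enumerate}
\end{proposition}

The priors are given in Appendix~\ref{app:fail}. The prior in (c) is symmetric, so a symmetric pyramid makes $o$ a critical point of the payment, and yet fails PE. Thus first-order conditions do not suffice, and pyramids cannot prove the theorem for all priors with densities.

\subsection{Satisfying PE}
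The following fact takes the place of the Poincar\'e--Miranda theorem.

\begin{lemma}\label{lem:orthant}
For each $s\in\{\pm1\}^d$, let $v(s)\in\RR^d$ satisfy $s_iv_i(s)>0$ for all $i$. Then some convex combination of the vectors $v(s)$ is zero.
\end{lemma}

\begin{theorem}\label{thm:main}
Take a regular partition space on $\RR^d$, a prior $\pi$, and an admissible observation $o$. For every $\epsilon>0$ there is an update kernel that has a density, is supported in $o+[-\epsilon,\epsilon]^d$, and satisfies PE for the PTNE.
\end{theorem}

Both are proved in Appendix~\ref{app:main}. The kernel is the law of
\[
o+(S_1R_1,\dots,S_dR_d),
\]
where the $R_i$ are independent positive distances and $S$ is an independent vector of signs. Lemma~\ref{lem:orthant} supplies a law for $S$ that balances the incentives to move up and down in each coordinate. Moving away from $o$ leaves some kernel mass behind. We concentrate the distances near zero, so that this loss outweighs any gain from reaching bins of lower prior mass.

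When the prior density is bounded, uniform distances are enough and the kernel is a histogram.

\begin{corollary}\label{cor:histogram}
If in addition $\pi$ has a bounded density, then for all sufficiently small $\epsilon$ the kernel can be taken to have constant density on each of the $2^d$ cubes of side $\epsilon$ that meet at $o$.
\end{corollary}

This is also shown in Appendix~\ref{app:main}.

\subsection{Update Convergence}
Richardson and Faltings ask for small supports so that an Agent who updates repeatedly will learn the true distribution. Our kernels give the same conclusion.

\begin{corollary}\label{cor:convergence}
Let $\pi_0$ have a density and give every bin positive mass. Let $o_1,o_2,\dots$ be independent samples from $\Phi$, and fix $k\ge1$. There are continuous kernels $K_n$ such that each update
\[
\pi_n=\frac{k+n-1}{k+n}\,\pi_{n-1}+\frac1{k+n}\,K_n
\]
satisfies PE for the prior $\pi_{n-1}$ and observation $o_n$, and almost surely $\pi_n\to\Phi$ weakly.
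\end{corollary}

Appendix~\ref{app:convergence} contains the argument.

\section{Conclusion}
Continuous updates that make the PTNE strictly truthful can be built without topology. Mixing over orthants reduces the first-order conditions to pairwise averaging, and one tail bound makes the observation the unique global optimum. The construction proves the existence theorem of Richardson and Faltings throughout the setting of their analysis, and extends it to admissible observations under arbitrary priors.

\appendix

\section{Peer Neighborhood Mechanisms}
\subsection{Incentive-Compatibility}\label{app:payment}

\begin{proof}[Proof of Proposition~\ref{prop:payment}]
By Tonelli's theorem, the expected payment for $x$ is $c$ times the quantity compared in PE. The center of $\beta_\theta(x)$ is uniform on $x+C$, so that quantity is
\[
\int_{x+C}\frac{\pi_o(z+B)}{p(z)}\,dz=(1-\alpha)+\alpha\int_{x+C}K(z+B)\,w(z)\,dz.
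\]
The set $\{z:y\in z+B\}$ equals $y+C$ up to a null set. By Tonelli's theorem again, the last integral is $U(x)$.
\end{proof}

\section{Analysis of Update Processes}
The proof of the main theorem is Appendix~\ref{app:main}, which can be read independently of the other subsections here.

\subsection{Conditions on the Prior}\label{app:admissible}

\begin{proof}[Proof of Proposition~\ref{prop:admissible}]
If $\pi$ has a density $f$, then (A2) holds and $p$ is continuous. So (A1) holds whenever $p>0$ on the compact set $o+C$, which proves (a).

For (b), $\pi$-almost every $o$ is a Lebesgue point of $f$ with $f(o)>0$. Every cube with a vertex at such a point has positive mass. Every closed bin containing $o$ contains such a cube, so $p>0$ on $o+C$.

For (c), each bin contains an open cell of the grid $\frac12\mathbb Z^d$. These cells have positive mass, and bins with centers in a bounded set meet only finitely many of them. Hence (A1) holds everywhere. In each coordinate direction, only countably many hyperplanes have positive mass, which gives (A2) outside countably many hyperplanes.
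\end{proof}

\subsection{Failing PE}\label{app:fail}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
We use $U(x)=\int_{x-1/2}^{x+1/2}K(z+B)w(z)\,dz$.

For (a), take the density $\frac12e^{1/2-|y|}\one\{|y|>\frac12\}$. Then $p(z)>0$ for $z\ne0$. For $|z|<\frac14$ we have $p(z)\le|z|/2$ and $K(z+B)=1$. So $U(x)=\infty$ whenever $|x|<\frac12$, and PE fails.

For (b) and (c) we use symmetric priors with full support, which satisfy (A1). Let $F$ be the continuous distribution function of $K$. Reflecting $K$ if necessary, assume $F(0)\le\frac12$. Put $a(x)=\pi([x,x+1))$ and $b(x)=\pi([x-1,x))$. The function $U$ is locally absolutely continuous, and for almost every $x\in(0,\frac14)$,
\[
U'(x)=\frac{1-F(x)}{a(x)}-\frac{F(x)}{b(x)}.
\]
This has the sign of $q(x)-F(x)$, where $q=b/(a+b)$. So PE fails if $q(x)>F(x)$ for all small $x>0$.

For (b), let $\pi$ be the equal mixture of a standard Gaussian and a point mass at $0$. The atom counts in $b(x)$ and not in $a(x)$, so $q(0+)>\frac12\ge F(0+)$.

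For (c), take a density proportional to $|y|^{-1/2}e^{-|y|}$. In the identity
\[
b(x)-a(x)=2\pi([0,x))-\pi([-1,x-1))-\pi([1,1+x)),
\]
the first term has order $\sqrt x$ and the others are $O(x)$. Hence $q(x)\ge\frac12+\gamma\sqrt x$ for some $\gamma>0$ and all small $x>0$. A kernel with bounded density has $F(x)\le\frac12+O(x)$.
\end{proof}

\subsection{Satisfying PE}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:orthant}]
Pair the vectors whose signs differ only in the last coordinate. Replace each pair by the convex combination whose last coordinate is zero. The other coordinates keep their signs, so we can repeat this with the $2^{d-1}$ new vectors in $\RR^{d-1}$. After $d$ rounds the zero vector remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Translate so that $o=0$, and put $D=[-\epsilon,\epsilon]^d$. By (A1), we may shrink $\epsilon$ so that $\epsilon<\frac12$ and $w$ is bounded on $D+C$.

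\medskip\noindent\emph{Step 1: Face weights.}
For $x,y\in D$, the box $(x+C)\cap(y+C)$ has sides
\[
J_j=[\max(x_j,y_j)-\tfrac12,\ \min(x_j,y_j)+\tfrac12],
\]
each of length at least $1-2\epsilon$. Write $z=(z_i,z_{-i})$ and define
\[
A_i^\pm(x,y)=\int_{\prod_{j\ne i}J_j}w(x_i\pm\tfrac12,z_{-i})\,dz_{-i}.
\]
For $d=1$ this means $w(x\pm\frac12)$. These weights are bounded above and away from zero, and $A_i^\pm$ \emph{does not depend on $y_i$}.

Increasing $x_i$ extends the upper end of $J_i$ while $x_i<y_i$, and cuts away its lower end while $x_i>y_i$. So for any random $Y\in D$, Fubini's theorem shows that on segments in $D$ parallel to the $i$th axis, $U$ is an indefinite integral of
\begin{equation}\label{eq:slope}
g_i(x)=\EX\big[A_i^+(x,Y)\one\{Y_i>x_i\}\big]-\EX\big[A_i^-(x,Y)\one\{Y_i<x_i\}\big].
\end{equation}

\medskip\noindent\emph{Step 2: The distances.}
For $0\le t\le\epsilon$, let $\rho(t)\ge1$ be the least number such that
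\begin{equation}\label{eq:rho}
\frac1{\rho(t)}\le\frac{A_i^\pm(x,y)}{A_i^\pm(0,y)}\le\rho(t)
\qquad\text{for all $i$, both signs, $|x|\le t$ and $y\in D$.}
\end{equation}
This function is finite and nondecreasing. By (A2), $u\mapsto w(u,z_{-i})$ is continuous at $u=\pm\frac12$. Dominated convergence makes $A_i^\pm$ jointly continuous at each point $(0,y)$. Since $D$ is compact, $\rho(0+)=1$.

We can therefore choose a random variable $R\in(0,\epsilon)$ with a density such that
\begin{equation}\label{eq:tail}
\PR(R>t)<\rho(t)^{-2}\qquad\text{for }0<t\le\epsilon.
\end{equation}
For example, take $T\in(0,\epsilon]$ with $\PR(T>t)=\rho(t+)^{-2}$ for $0\le t<\epsilon$, and multiply it by an independent uniform variable on $(0,1)$. The product has a density, and exceeds $t$ with probability at most $(1-t/\epsilon)\rho(t)^{-2}$.

\medskip\noindent\emph{Step 3: The signs.}
Let $R_1,\dots,R_d$ be independent copies of $R$. For $s\in\{\pm1\}^d$, put
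\[
Y^s=(s_1R_1,\dots,s_dR_d),\qquad v_i(s)=s_i\,\EX A_i^{s_i}(0,Y^s).
\]
By Lemma~\ref{lem:orthant} there is a random sign vector $S$, which we take independent of the $R_j$, with $\EX\,v(S)=0$. Let $K$ be the law of $Y=Y^S$. It has a density and is supported in $D$. The equation $\EX\,v_i(S)=0$ reads
\begin{equation}\label{eq:balance}
\EX\big[A_i^+(0,Y)\one\{S_i=1\}\big]=\EX\big[A_i^-(0,Y)\one\{S_i=-1\}\big]=:m_i.
\end{equation}
The two sides have a positive sum, so $m_i>0$.

\medskip\noindent\emph{Step 4: Every false report can be improved.}
If $x\notin D$, move each coordinate of $x$ to the nearest point of $[-\epsilon,\epsilon]$. For every $y\in D$, this enlarges $(x+C)\cap(y+C)$ by a set of positive volume, so it strictly increases $U$. Since $U$ is continuous on $D$, it has a global maximum, and every maximizer lies in $D$.

Now let $x\in D$ have $|x|=t>0$, and suppose that $x_i=t$. Let $x^u$ be $x$ with its $i$th coordinate replaced by $u\in(0,t]$. The event $Y_i>u$ means that $S_i=1$ and $R_i>u$. The event $Y_i<u$ holds whenever $S_i=-1$. Moreover, $R_i$ is independent of $A_i^+(0,Y)\one\{S_i=1\}$. So \eqref{eq:slope}, \eqref{eq:rho} and \eqref{eq:balance} give
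\[
g_i(x^u)\le m_i\left(\rho(t)\,\PR(R>u)-\frac1{\rho(t)}\right).
\]
The right side is continuous in $u$, and it is negative at $u=t$ by \eqref{eq:tail}. Hence $U(x^u)>U(x)$ for $u$ slightly below $t$. If instead $x_i=-t$, the same bound holds for $-g_i(x^{-u})$, and $U(x^{-u})>U(x)$.

Thus $0$ is the only maximizer of $U$. By Proposition~\ref{prop:payment}, $K$ satisfies PE.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:histogram}]
Fix an initial $\epsilon$ as in the preceding proof. A bounded density makes $p$ Lipschitz, so $w$ is Lipschitz on $D+C$. The endpoints of each $J_j$ are also Lipschitz in $x$. Hence $A_i^\pm$, and with it $\log A_i^\pm$, is Lipschitz in $x$ uniformly in $y$. It follows that $\rho(t)\le e^{Mt}$ for some $M>0$, and this bound persists when $\epsilon$ is decreased. Once $\epsilon\le1/(2M)$, the uniform distribution on $(0,\epsilon)$ satisfies \eqref{eq:tail}, because
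\[
1-t/\epsilon<e^{-t/\epsilon}\le e^{-2Mt}\le\rho(t)^{-2}.
\]
With this choice of $R$, each $Y^s$ is uniform on one of the $2^d$ cubes.
\end{proof}

\subsection{Update Convergence}\label{app:convergence}

\begin{proof}[Proof of Corollary~\ref{cor:convergence}]
Suppose that $\pi_{n-1}$ has a density and gives every bin positive mass. Proposition~\ref{prop:admissible}(a) and Theorem~\ref{thm:main} give a kernel $K_n$ with a density that satisfies PE and is supported within $1/n$ of $o_n$. Then $\pi_n$ inherits both properties of $\pi_{n-1}$, so the construction continues.

We have $\pi_n=(k\pi_0+\sum_{j\le n}K_j)/(k+n)$. For every bounded Lipschitz function $\varphi$, the difference $\int\varphi\,dK_j-\varphi(o_j)$ is $O(1/j)$, so
\[
\int\varphi\,d\pi_n-\frac1n\sum_{j\le n}\varphi(o_j)\longrightarrow0.
\]
The empirical measures of independent samples from a probability measure on $\RR^d$ almost surely converge weakly to that measure \citep{v58}. Bounded Lipschitz functions determine weak convergence, so almost surely $\pi_n\to\Phi$.
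\end{proof}

\end{document}
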